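# Last-Iterate Analysis of Non-Convex Stochastic Gradient Descent under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on smooth non-convex objectives tolerates gradient noise of any tail index $b\in(1,2)$: its squared gradient norm, averaged over $T$ iterations, is $O(T^{-(b-1)/b})$. This work studies the point that SGD actually returns, its last iterate. The answer involves two indices, the index $b$ of the heaviest direction of the noise and the index $a\le 2$ of the lightest. When large noise values are spread over all directions, the best worst-case rate over non-increasing step sizes is exactly $T^{-(1/2+1/a-3/(2b))_+}$. For multivariate Student and isotropic stable noise this is the square root of the averaged rate, and no deterministic schedule does better. For general non-degenerate noise, possibly discrete, there is a phase transition at $b=3/2$. Above it, the last iterate converges at the sharp rate $T^{-(1-3/(2b))}$. At or below it, no non-increasing schedule gives any rate, although the average still converges. The upper bounds come from showing that the noise makes the iterates lose track of time.

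## 1 Introduction

Gradient noise in deep learning often appears heavy-tailed [1, 2], which raises the question of whether plain SGD withstands infinite variance. Scaman and Malherbe [3] gave a positive answer for smooth non-convex objectives. With tail index $b$ and a step size of order $T^{-1/b}$, the averaged squared gradient norm is of order $T^{-(b-1)/b}$. Their algorithm, like most implementations, returns the last iterate $x_T$, but their theorems do not bound the gradient there.

No descent inequality can close this gap. Without noise, one can place a steep slope exactly where gradient descent will be at time $T$ [4]. A guarantee for $x_T$ must therefore come from the noise, which makes the arrival time uncertain. Heavy tails then play two opposite roles: large jumps blur the arrival time, but they also raise the objective and force small steps.

This paper determines the balance between these effects, in three steps. First, we show that a single large jump in the whole run suffices to turn the averaged guarantee into a last-iterate guarantee. Second, we treat noise without a density, including minibatch noise, by a separate coupling argument. Third, we prove lower bounds that hold for each fixed noise law and for varying step sizes. Together, these results show that the robustness found in [3] extends to the last iterate for every $b>1$ when the tails are isotropic, and can fail for $b\le3/2$ when they are not.

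Section 2 introduces the probabilistic tools, Section 3 states the main bounds, and Section 4 applies them to several noise types. The proofs are in the Supplementary Material.

**Related work.** Non-convex guarantees for SGD usually concern the average, the best iterate or a random iterate [5]. Under heavy tails, the averaged rate of [3] has been obtained under weaker assumptions [6, 7] and proved tight for non-increasing steps [6]. Clipping gives a faster rate [2]. Results on the last iterate are typically asymptotic [8], or assume convexity [9, 10] or gradient domination [11]. Closest to our question, Drori and Shamir [4, Theorem 1] rule out any dimension-free last-iterate bound, by using a direction in which the noise is negligible. We know of no earlier last-iterate rate for general smooth objectives under infinite-variance noise.

Several ideas are borrowed. Our hard instances use the timed slope and the raised plateaus of [4]. The view that keeping time costs energy comes from the physics of Brownian clocks [12]. Comparing a Markov chain with its time shift goes back to [13]. We also use kernel splitting [14], extraction of Bernoulli variables [15], and coupling by a change of measure [16].

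**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}\in[0,1]$ for the total variation distance between laws, and KL for the Kullback–Leibler divergence. For a schedule $\boldsymbol\eta=(\eta_t)_{t<T}$, let $\|\boldsymbol\eta\|_r=(\sum_t\eta_t^r)^{1/r}$. Finally, $z_+=\max(z,0)$, and $\asymp$ denotes equality up to factors independent of $T$.

## 2 Time shifts: from averages to a single iterate

If the law of a process barely changes over a window of times, then any one time in the window is as good as a random one.

**Definition 1** (Shift distance). *For a process $(x_t)_{t\ge0}$, let $\mathrm{sh}_T(k)=\max_{0\le l<k}\mathrm{TV}(x_T,x_{T+l})$.*

**Proposition 2.** *For any measurable $g\ge0$ and $\varepsilon>0$,*
$$\mathbb P(g(x_T)>\varepsilon)\le \mathrm{sh}_T(k)+\mathbb E\Big[\Big(\frac1{k\varepsilon}\sum_{l<k}g(x_{T+l})\Big)^{1/2}\Big].$$

The next result bounds the shift distance. A jump much longer than the distance travelled in $l$ steps hides whether it occurred at time $s$ or at time $s+l$. No regularity of the dynamics after the jump is needed.

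**Proposition 3** (One large jump). *Let $(x_t)$ be a Markov chain with kernel $P(x,\cdot)=p\,\mathcal N(F(x),r^2I)+(1-p)\bar P(x,\cdot)$. Let $(\bar x_t)$ be the chain with kernel $\bar P$ and the same starting point. Then*
$$\mathrm{TV}(x_T,x_{T+l})\le(1-p)^T+pl+\frac p{2r}\sum_{s<T}\mathbb E\|F(\bar x_{s+l})-F(\bar x_s)\|.$$

When large jumps have no density, we instead accumulate many small ambiguities about the elapsed time.

**Proposition 4** (Hidden durations). *Let $Q_0,Q_1$ be Markov kernels, let $(B_i)$ be independent fair bits, and draw $Y_{i+1}\sim Q_{B_i}(Y_i,\cdot)$. Outside a $Y$-measurable event of probability at most $16/n$, the following holds. If $\mathrm{TV}(Q_0(Y_i,\cdot),Q_1(Y_i,\cdot))\le1/2$ for at least half of the indices $i<n$, then*
$$\mathbb P\Big(\sum_{l<i}B_l=k\ \Big|\ Y\Big)\le\frac6{\sqrt n}\qquad\text{for all } i\ge n\text{ and all }k.$$

## 3 Theoretical analysis of the last iterate

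**Setup.** Let $f:\mathbb R^d\to\mathbb R$ have a $\beta$-Lipschitz gradient, with $f(x_0)-\inf f\le\Delta$. By rescaling $x$ and $f$, we take $\beta=\Delta=1$, and we call such functions *admissible*. SGD performs
$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+X(x_t,\xi_t)\big)\tag{1}$$
with i.i.d. samples $\xi_t$ and deterministic steps $\eta_t\in(0,1]$, and returns $x_T$. The noise is *additive* if $X$ does not depend on $x$. Throughout, $1<b<2$ and $b\le a\le2$.

The first assumption limits the size of the noise.

**Assumption 5** (Size). *For all $x$ and $R>0$, $\mathbb EX(x,\xi)=0$ and $\mathbb E\min(\|X(x,\xi)\|^2,R^2)\le\sigma^bR^{2-b}$.*

The bound holds whenever $\mathbb P(\|X\|>R)=O(R^{-b})$. It also follows from the heavy-tail assumption of [3], since its left side is at most twice their biased expectation $\mu_{-1/R^2}(\|X\|^2)$.

By [4], the noise must also be present in every direction. We consider two ways of requiring this.

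**Assumption 6** (Spread tails). *For some $\kappa>0$ and all $x$, the law of $X(x,\xi)$ dominates the measure $\kappa(1+\|z\|)^{-d-a}dz$.*

**Assumption 7** (Non-degeneracy). *Here $a\in\{b,2\}$. For some $\kappa,R_0,L>0$, all $x,y$ and all $R\ge R_0$,*
$$\mathbb E\big[X(x,\xi)X(x,\xi)^\top\mathbf 1_{\|X(x,\xi)\|\le R}\big]\succeq\kappa R^{2-a}I,\qquad \mathbb E\|X(x,\xi)-X(y,\xi)\|^2\le L^2\|x-y\|^2.$$

Assumption 6 allows arbitrary dependence on $x$, while Assumption 7 allows discrete noise. The first condition of Assumption 7 is plain non-degeneracy when $a=2$, and asks for comparable tails in all directions when $a=b$. The second holds for additive noise and for uniformly smooth sample losses.

**Theorem 8** (Main result). *Let Assumption 5 hold and fix $\delta\in(0,1)$. For every admissible $f$, every $T$ and every constant step $\eta\le T^{-1/b}$, with probability at least $1-\delta$,*
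$$\|\nabla f(x_T)\|^2\le\frac{C}{\eta^{3/2}\,T^{1/2+1/a}}\qquad\text{under Assumption 6},\tag{2}$$
$$\|\nabla f(x_T)\|^2\le\frac{C}{\eta^{2-1/a}\,T}\qquad\text{under Assumption 7}.\tag{3}$$
*The constant $C$ depends only on $\delta$, $d$ and the constants in the assumptions.*

To interpret (2), measure time by the sum of the step sizes. A descent lasting for the whole run has speed about $(\eta T)^{-1/2}$. The largest jump along it has length about $\eta T^{1/a}$, so arrival times are uncertain by $w=\eta^{3/2}T^{1/2+1/a}$. To catch $x_T$ reliably, a slope must last for time $w$, and so its squared gradient is $O(1/w)$. For a given step size, heavier tails in the lightest direction therefore *improve* the bound.

The converse holds for every noise law with one light and one heavy direction.

**Assumption 9** (Two directions). *The noise is additive, and $X$ and $-X$ have the same law. There are $\kappa>0$ and orthonormal vectors $e_1,e_2$ such that*
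$$\mathbb E\min(\langle X,e_1\rangle^2,R^2)\le\kappa^{-1}R^{2-a}\quad(R>0),\qquad\mathbb P(|\langle X,e_2\rangle|\ge R)\ge\kappa R^{-b}\quad(R\ge1).$$

**Theorem 10** (Lower bound). *Under Assumptions 5 and 9, there is $c>0$ with the following property. For every $T$ and every schedule $\boldsymbol\eta$, some admissible $f$ satisfies, with probability at least $c$,*
$$\|\nabla f(x_T)\|^2\ge c\min\Big\{1,\frac{1+\|\boldsymbol\eta\|_b^2}{\omega}\Big\},\qquad\omega=\|\boldsymbol\eta\|_1^{1/2}\|\boldsymbol\eta\|_a.\tag{4}$$
*If the schedule is non-increasing, the same holds with $\omega=\|\boldsymbol\eta\|_q^{3/2}$, where $q=3a/(a+2)$.*

For a constant step, both expressions for $\omega$ equal the denominator in (2).

**Remark 11** (Multi-start). If $\|\boldsymbol\eta\|_b\le1$, as for $\eta=T^{-1/b}$, the probability in Theorem 10 can be made arbitrarily close to one by reducing the constant in (4). Taking the best output among a fixed number of independent runs from $x_0$ then does not help.

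**Remark 12** (Scope). The dependence of $C$ on the dimension or on non-degeneracy is unavoidable [4]. The function in Theorem 10 depends on $T$, so the theorem concerns worst-case rates rather than asymptotic convergence on a fixed function.

## 4 Application to different noise types

Fix an additive noise law in dimension $d\ge2$ and a sufficiently small $\delta$. Let $\mathcal E_T$ be the $(1-\delta)$-quantile of $\|\nabla f(x_T)\|^2$, maximized over admissible $f$ and then minimized over non-increasing schedules. Table 1 summarizes this section.

Table 1: Exponent $\alpha$ of the last-iterate rate $T^{-\alpha}$. In every row, the average converges with exponent $(b-1)/b$.

| Noise | $\alpha$ |
|---|---|
| Multivariate Student or isotropic stable | $\frac{b-1}{2b}$ |
| Index $a$ in all directions, plus index $b$ in one | $(\frac12+\frac1a-\frac3{2b})_+$ |
| Worst non-degenerate law | $(1-\frac3{2b})_+$ |
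| Independent Student coordinates | between $(\frac{b-1}b)^2$ and $\frac{b-1}{2b}$ |

### 4.1 Convergence for isotropic heavy-tailed noise

The multivariate Student law with $b$ degrees of freedom has density comparable to $(1+\|z\|)^{-d-b}$, and so does the isotropic $b$-stable law [17]. Both satisfy Assumptions 5, 6 and 9 with $a=b$.

**Theorem 13.** *For these laws, $\mathcal E_T\asymp T^{-(b-1)/(2b)}$. The rate is attained by $\eta=T^{-1/b}$ and is unchanged if arbitrary schedules in $(0,1]$ are allowed.*

The upper bound also applies to the sum of such a noise and any independent noise satisfying Assumption 5. Adding isotropic heavy-tailed noise thus repairs every failure described below.

### 4.2 The exact rate for noise with two tail indices

Consider multivariate Student noise with $a<2$ degrees of freedom, plus an independent Student variable with $b$ degrees of freedom along $e_2$. This is one example covered by the next result.

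**Theorem 14.** *For every law satisfying Assumptions 5, 6 and 9,*
$$\mathcal E_T\asymp T^{-\left(\frac12+\frac1a-\frac3{2b}\right)_+}.$$
*In particular, $\mathcal E_T\to0$ if and only if $b>3a/(a+2)$.*

### 4.3 A phase transition for general non-degenerate noise

**Theorem 15.** *Let the law satisfy Assumption 5 and not be supported on a hyperplane. Then $\mathcal E_T=O(T^{-(1-3/(2b))_+})$. This order is exact whenever Assumption 9 holds with $a=2$.*

For instance, take one Gaussian coordinate and one independent Student coordinate with $b\le3/2$ degrees of freedom. The averaged guarantee of [3] applies, yet $\mathcal E_T$ stays bounded away from zero. Indeed, by (4), a vanishing error requires $\|\boldsymbol\eta\|_{3/2}\gg\|\boldsymbol\eta\|_b$, which is impossible for $b\le3/2$.

### 4.4 Convergence for independent heavy-tailed coordinates

With independent coordinates, large jumps follow the axes, and Assumption 6 fails for $a=b$. The last iterate still converges for every $b>1$.

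**Theorem 16.** *If the coordinates of $X$ are independent Student variables with $b$ degrees of freedom, then $cT^{-(b-1)/(2b)}\le\mathcal E_T\le CT^{-((b-1)/b)^2}$.*

## 5 Conclusion

The averaged guarantee for SGD depends only on the heaviest tail of the noise. The returned point depends on the lightest tail as well, and we have determined its exact rate for spread tails and for the worst non-degenerate law. Three questions are left open: the gap in Theorem 16, upper bounds for decaying schedules, and the power of non-monotone schedules when $a>b$.

## References

[1] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[2] J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.

[3] K. Scaman, C. Malherbe. Robustness analysis of non-convex stochastic gradient descent using biased expectations. NeurIPS, 2020.

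[4] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[5] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[6] I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860.

[7] Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520.

[8] D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM J. Optim., 2000.

[9] Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.

[10] Y. Peng, Z. Tang, W. Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381.

[11] Last-iterate convergence of non-convex online SGD with dependent data. arXiv:2612.23764.

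[12] A. Barato, U. Seifert. Cost and precision of Brownian clocks. Phys. Rev. X, 2016.

[13] D. Ornstein, L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. Ann. Math. Statist., 1970.

[14] E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete, 1978.

[15] D. McDonald. On local limit theorem for integer-valued random variables. Theory Probab. Appl., 1980.

[16] M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. Probab. Theory Related Fields, 2002.

[17] R. Blumenthal, R. Getoor. Some theorems on stable processes. Trans. Amer. Math. Soc., 1960.

# Supplementary Material

Below, $c,C>0$ depend only on $d$ and the constants in the assumptions, and may change from line to line. The constant $C_\delta$ may also depend on $\delta$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and its consequence
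$$\mathrm{TV}\big(\mathcal N(x,r^2I),\mathcal N(y,r^2I)\big)\le\|x-y\|/(2r).\tag{5}$$

**Proof of Proposition 2.** The left side is at most $\mathrm{sh}_T(k)+\mathbb E\phi$, where $\phi$ is the fraction of indices $l<k$ with $g(x_{T+l})>\varepsilon$. Now use $\phi\le\sqrt\phi$ and $\phi\le\sum_{l<k}g(x_{T+l})/(k\varepsilon)$. ∎

**Proof of Proposition 3.** Let $\nu_s=\mathbb E[\mathcal N(F(\bar x_s),r^2I)]$ and $\pi_s=p(1-p)^{s+l}$. Decomposing according to the first step that uses the Gaussian component gives
$$\mathrm{Law}(x_T)\ge\sum_{s<T}\pi_s\,\nu_sP^{T-s-1},\qquad\mathrm{Law}(x_{T+l})\ge\sum_{s<T}\pi_s\,\nu_{s+l}P^{T-s-1}.$$
Markov kernels contract TV, so the distance is at most $1-\sum_s\pi_s+p\sum_s\mathrm{TV}(\nu_s,\nu_{s+l})$. Conclude with $\sum_s\pi_s\ge1-pl-(1-p)^T$ and (5). ∎

**Proof of Proposition 4.** Let $\pi_i$ be the density of $Q_1(Y_i,\cdot)$ with respect to $(Q_0+Q_1)(Y_i,\cdot)$, evaluated at $Y_{i+1}$. The joint law of $(B,Y)$ factorizes over $i$. Hence, given $Y$, the $B_i$ are independent Bernoulli variables with parameters $\pi_i$.

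Since $\pi(1-\pi)\ge\frac12\min(\pi,1-\pi)$,
$$\mathbb E[\pi_i(1-\pi_i)\mid Y_0,\dots,Y_i]\ge\tfrac14\big(1-\mathrm{TV}(Q_0(Y_i,\cdot),Q_1(Y_i,\cdot))\big).$$
Under the stated condition, these conditional expectations sum over $i<n$ to at least $n/16$. Their sum differs from $V=\sum_{i<n}\pi_i(1-\pi_i)$ by a martingale of variance at most $n/64$. By Chebyshev's inequality, the difference exceeds $n/32$ with probability at most $16/n$. Otherwise $V\ge n/32$.

Finally, $|1-\pi_l+\pi_le^{\mathrm i\theta}|\le\exp(-2\pi_l(1-\pi_l)\sin^2(\theta/2))$. Fourier inversion therefore bounds every conditional atom of $\sum_{l<i}B_l$ by $V^{-1/2}\le6/\sqrt n$. ∎

Both upper bounds use the next two lemmas.

**Lemma 17.** *Let $D_t$ be martingale differences in a Hilbert space with $\mathbb E[\min(\|D_t\|^2,R^2)\mid\mathcal F_t]\le s^bR^{2-b}$ for all $R>0$. Then*
$$\mathbb E\big[\|D_t\|\mathbf 1_{\|D_t\|>R}\mid\mathcal F_t\big]\le\tfrac b{b-1}s^bR^{1-b},\qquad\mathbb E\max_{k\le n}\Big\|\sum_{t<k}D_t\Big\|\le Cs\,n^{1/b}.$$

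*Proof.* The first bound follows by integrating $\mathbb P(\|D_t\|>r\mid\mathcal F_t)\le(s/r)^b$. For the second, split $D_t$ at the level $R=sn^{1/b}$ and center both parts. By Doob's inequality, the bounded parts contribute at most $2(ns^bR^{2-b})^{1/2}=2R$. By the first bound, the other parts contribute at most $2bR/(b-1)$. ∎

From now on, $m=\lceil1/\eta\rceil$. Part (i) below is the known averaged rate [3, 6, 7], in the form that we need.

**Lemma 18.** *Run SGD on an admissible $f$ with $\eta\le T^{-1/b}$ and any noise $X_t$ satisfying the hypothesis of Lemma 17 with $s\le C$. Then:*

*(i) $\mathbb E\big[(\eta\sum_{t<2T}\|\nabla f(x_t)\|^2)^{1/2}\big]\le C$.*

*(ii) For deterministic times $\tau_i\le2T$ at least $m$ apart, $\mathbb E\big[(\sum_i\|\nabla f(x_{\tau_i})\|^2)^{1/2}\big]\le C$. In particular, $\mathbb E\|\nabla f(x_T)\|\le C$.*

*(iii) For $l\le2m$, $\mathbb E[\|x_{t+l}-x_t\|\mid\mathcal F_t]\le C\eta\,(l\|\nabla f(x_t)\|+l^{1/b})$.*

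*Proof.* For (i) and (ii), we may set $X_t=0$ for $t\ge2T$. Define $n_0=0$, $n_{t+1}=(1-\eta)n_t-\eta X_t$ and $z_t=x_t-n_t$. Then
$$z_{t+1}=z_t-\eta(\nabla f(z_t)+e_t),\qquad\|e_t\|\le2\|n_t\|.$$
Smoothness gives $f(z_{t+1})\le f(z_t)-\frac\eta2\|\nabla f(z_t)\|^2+\frac\eta2\|e_t\|^2$, and hence
$$\eta\sum_{t\ge0}\|\nabla f(z_t)\|^2\le2+4\eta\sum_{t\ge0}\|n_t\|^2.\tag{6}$$

View $(\sqrt\eta\,n_t)_t$ and $(n_{\tau_i})_i$ as elements of $\ell_2(\mathbb R^d)$. Each is a sum of $2T$ martingale differences. Summing a geometric series shows that the difference indexed by $t$ has norm at most $2\eta\|X_t\|$. By Lemma 17, both sequences have expected norm at most $C\eta T^{1/b}\le C$. With (6) and $\|\nabla f(x_t)\|\le\|\nabla f(z_t)\|+\|n_t\|$, this proves (i).

For (ii), average the inequality $\|\nabla f(z_{\tau_i})\|\le\|\nabla f(z_t)\|+\|z_t-z_{\tau_i}\|$ over $\tau_i\le t<\tau_i+m$. By Cauchy–Schwarz and $1\le\eta m\le2$,
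$$\|\nabla f(z_{\tau_i})\|^2\le C\eta\sum_{\tau_i\le t<\tau_i+m}\big(\|\nabla f(z_t)\|^2+\|n_t\|^2\big).$$
Sum over these disjoint windows and conclude as for (i).

For (iii), Gronwall's inequality gives $\|x_{t+l}-x_t\|\le e^{\eta l}\eta(l\|\nabla f(x_t)\|+M)$, where $M$ is the largest norm of a partial sum of $X_t,\dots,X_{t+l-1}$. Apply Lemma 17 to $M$. ∎

**Proof of Theorem 8, bound (2).** We may assume $\delta\le1/e$, and it suffices to obtain failure probability $3\delta$. By Lemma 18(ii), we may also assume that $T$ exceeds a constant depending on $\delta$.

For $R\ge1$ we have $R^{-a-d}e^{-\|z\|^2/(2R^2)}\le C(1+\|z\|)^{-a-d}$. The noise law therefore dominates $cR^{-a}\mathcal N(0,R^2I)$. Put
$$\ell=\ln(1/\delta),\qquad p=\ell/T\le1/2,\qquad R=(cT/\ell)^{1/a}\ge1.$$
Then Proposition 3 applies with $r=\eta R$ and the 2-Lipschitz map $F(x)=x-\eta\nabla f(x)$. The chain $\bar x$ is SGD with a centered noise whose law is at most twice the original one. By Lemmas 17 and 18(i), for $l\le T$,
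$$\sum_{s<T}\mathbb E\|\bar x_{s+l}-\bar x_s\|\le l\eta\,\mathbb E\sum_{t<2T}\|\nabla f(\bar x_t)\|+CT\eta l^{1/b}\le Cl\sqrt{\eta T}+CT\eta l^{1/b}.$$

Take $k=\lceil\theta T^{1/a}\sqrt{\eta T}\rceil$ with $\theta\le1$. Since $\eta T\le T^{(b-1)/b}$ and $b\le a\le2$, every $l<k$ satisfies $l\le\theta T^{b/a}\le\theta T$. Consequently
$$\mathrm{sh}_T(k)\le\delta+\theta\ell+C\ell^{1+1/a}(\theta+\theta^{1/b})\le2\delta$$
for $\theta$ small enough in terms of $\delta$. Proposition 2 and Lemma 18(i) now give
$$\mathbb P(\|\nabla f(x_T)\|^2>\varepsilon)\le2\delta+C(\eta k\varepsilon)^{-1/2}.$$
Choosing $\varepsilon=C^2/(\delta^2\eta k)$ proves (2). ∎

To prove (3), we steer one run of SGD towards another by slightly changing the law of its samples. The next two lemmas use Assumptions 5 and 7.

**Lemma 19** (Steering). *After enlarging $R_0$, there are constants $c_1,C_1>0$ with the following property. Let $D=(y-x)/\eta$, $r\ge R_0$ and $8(1+L)\eta\le\gamma\le1/2$, and suppose that*
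$$\gamma\|D\|\le c_1r^{1-a}.\tag{7}$$
*Then $\xi$ can be coupled with a sample $\xi'$ so that $\mathrm{KL}(\xi'\,\|\,\xi)\le C\gamma^2\|D\|^2r^{a-2}$ and*
$$\mathbb E\|D'\|^2\le(1-\gamma)\|D\|^2+C_1\gamma r^2.\tag{8}$$
*Here $D'$ is the new value of $D$ after one SGD step from $x$ using $\xi$ and one from $y$ using $\xi'$.*

*Proof.* Take $R=r$ if $a=b$, and $R=R_0$ if $a=2$. Write $X=X(y,\xi)$, $A=\{\|X\|\le R\}$ and $\mu=\mathbb E[X\mid A]$. For $R_0\ge1$ large enough, centering and Lemma 17 give $\|\mu\|^2\le\kappa/2$. Hence
$$M:=\mathbb E[(X-\mu)(X-\mu)^\top\mathbf 1_A]\succeq\tfrac\kappa2R^{2-a}I.$$
Let $h=\gamma\langle M^{-1}D,X-\mu\rangle\mathbf 1_A$. Then
$$\mathbb Eh=0,\qquad\mathbb E[hX]=\gamma D,\qquad|h|\le\tfrac4\kappa\gamma\|D\|R^{a-1},\qquad\mathbb Eh^2\le\tfrac2\kappa\gamma^2\|D\|^2r^{a-2}.$$
With $c_1=\kappa/4$, condition (7) gives $|h|\le1$. Let $\xi'$ have density $1+h$ with respect to the law of $\xi$. Its divergence is at most $\mathbb Eh^2$. Under a maximal coupling,
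$$\mathbb E\|X(y,\xi')-X(y,\xi)\|^2\le2\mathbb E[|h|\|X\|^2]\le C\gamma\|D\|R^{1+a-b}\le C\gamma r\|D\|.$$

The mean of $D'$ has norm at most $(1-\gamma+\eta)\|D\|\le(1-7\gamma/8)\|D\|$. Its variance is at most
$$C\gamma r\|D\|+2L^2\eta^2\|D\|^2\le(\gamma/4+\gamma^2/32)\|D\|^2+C_1\gamma r^2.$$
Adding the squared mean and using $\gamma\le1/2$ gives (8). ∎

We apply this lemma repeatedly, and *stop*, using $\xi'=\xi$ thereafter, when (7) first fails. By the chain rule and convexity of KL, the divergence of the steered samples from i.i.d. samples is at most the expected sum of the one-step divergences.

Let $Q^{(n)}(x,\cdot)$ be the law obtained by running $n$ SGD steps from $x$ and then adding an independent $\mathcal N(0,\eta^2\Lambda^2I)$ vector.

**Lemma 20** (Overlap). *There are constants $\Lambda,\theta>0$ such that, for all sufficiently large $m$,*
$$\|x-y\|\le\theta\eta m^{1/a}\quad\Longrightarrow\quad\mathrm{TV}\big(Q^{(m)}(x,\cdot),Q^{(m)}(y,\cdot)\big)\le1/4.$$

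*Proof.* For $0\le s\le m$, set
$$n_s=m-s+R_0m^{1-1/a}/\theta,\qquad r_s=\theta m^{1/a-1}n_s,\qquad\gamma_s=32(1+L)/n_s.$$
For fixed $\theta$ and large $m$, we have $n_s\le2m$ and $8(1+L)\eta\le\gamma_s\le1/2$. Also $\|D_0\|\le r_0$ and $r_m=R_0$.

Steer at step $s$ with parameters $(\gamma_s,r_s)$. Since $1-\gamma_s/2\le(1-1/n_s)^2=r_{s+1}^2/r_s^2$, induction in (8) gives
$$\mathbb E\big[\|D_s\|^2;\ \text{no stop before }s\big]\le C_2r_s^2,\qquad C_2=\max(1,2C_1).$$
As $a>1$, the total divergence is at most $C\sum_sr_s^a/n_s^2\le C\theta^a$.

To bound the stopping probability, let $U_s=(\gamma_s\|D_s\|r_s^{a-1}/c_1)^2$, so that stopping means $U_s>1$. The coefficient of $\|D_s\|^2$ is proportional to $n_s^{2a-4}$, and grows by a factor of at most $(1-1/n_s)^{-2}$ per step. Before stopping, (8) thus gives
$$\mathbb E[U_{s+1}\mid\mathcal F_s]\le U_s+Cr_s^{2a}/n_s^3.$$
By optional stopping, the stopping probability is at most $U_0+C\sum_sr_s^{2a}/n_s^3\le C\theta^{2a}$.

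Apply Pinsker's inequality to the steered samples and (5) to the final Gaussian vector. The required distance is at most
$$C\theta^{a/2}+C\theta^{2a}+\sqrt{C_2}R_0/(2\Lambda),$$
with constants independent of $\theta$ and $\Lambda$. Take $\theta$ small and $\Lambda$ large. ∎

**Proof of Theorem 8, bound (3).** Let $w=\eta^{2-1/a}T$. By Lemma 18(ii), we may assume that $w\ge1$ and that $T$ is large in terms of $\delta$. Then $m$ and $\eta T\ge\eta^{1/a-1}$ are large, while $\eta^2T\le T^{1-2/b}$ is small. It suffices to obtain failure probability $O(\delta)$.

*Step 1: an auxiliary process.* Let $j=\lceil\theta'm^{1/a}\sqrt{\eta T}\rceil$, where $\theta'\le1/2$ will depend on $\delta$. Since $\eta T\le m^{b-1}$, we have $j\le2\theta'm^{b/a}\le m$.

Draw independent fair bits $B_i$ and put $\tau_i=im+j\sum_{l<i}B_l$. Let $y_t$ follow SGD from $x_0$, with an independent $\mathcal N(0,\eta^2\Lambda^2I)$ vector added at each time $\tau_i$, $i\ge1$. Then $Y_i=y_{\tau_i}$ is the chain of Proposition 4, with $Q_0=Q^{(m)}$ and $Q_1=Q^{(m+j)}$.

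Conditionally on the bits, Lemma 18 applies to $y$, with the Gaussian vectors counted as noise. Hence, with probability at least $1-\delta$,
$$\sum_{i\le T/m}\|\nabla f(Y_i)\|^2\le H:=C/\delta^2.\tag{9}$$

*Step 2: the block lengths are hidden.* Let $n=\lfloor T/(2m)\rfloor\ge c\eta T$. Under (9), at least half of the indices $i<n$ satisfy $\|\nabla f(Y_i)\|^2\le2H/n$. By Lemma 18(iii), $j$ steps of SGD from such a point move it, in expectation, by at most
$$C\eta\big(j\sqrt{H/n}+j^{1/b}\big)\le C\big(\theta'\sqrt H+\theta'^{1/b}\big)\eta m^{1/a}\le\tfrac14\theta\eta m^{1/a},$$
provided $\theta'$ is small. The kernel $Q^{(m+j)}$ consists of these $j$ steps followed by $Q^{(m)}$. Markov's inequality and Lemma 20 therefore give $\mathrm{TV}(Q_0(Y_i,\cdot),Q_1(Y_i,\cdot))\le1/2$ at these indices.

*Step 3: the gradient at time $T$.* Define $i_T$ by $\tau_{i_T}\le T<\tau_{i_T+1}$, so that $n\le i_T\le T/m$. The event $i_T=i$ forces $T-2m<\tau_i\le T$, which leaves at most $3m/j$ values for $\sum_{l<i}B_l$. By Proposition 4, outside a $Y$-measurable event of probability $\delta+16/n$,
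$$\mathbb E\big[\|\nabla f(Y_{i_T})\|^2\mid Y\big]\le\frac{3m}j\cdot\frac6{\sqrt n}\cdot H\le\frac{C_\delta}w.$$

The index $i_T$ depends only on the bits. So Lemma 18(iii) gives, with probability at least $1-\delta$,
$$\|\nabla f(y_T)\|\le C_\delta\big(\|\nabla f(Y_{i_T})\|+\eta^{1-1/b}\big).$$
Moreover $w\eta^{2-2/b}\le\eta^{4-b-3/b}\le1$. Thus $\|\nabla f(y_T)\|^2\le C_\delta/w$ with probability $1-O(\delta)$.

*Step 4: return to SGD.* Let $\tilde y$ be the auxiliary process steered towards the true iterates $x_t$, using Lemma 19 with $r=R_0$ and $\gamma=8(1+L)\eta$. Each Gaussian vector adds $d\Lambda^2$ to the conditional second moment of $D_t$, and these additions are at least $m$ steps apart. By (8),
$$\mathbb E\big[\|D_t\|^2;\ \text{no stop before }t\big]\le C\qquad\text{for all }t.$$
The total divergence is therefore at most $C\eta^2T$. By Markov's inequality and a union bound, so is the stopping probability.

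For large $T$, it follows that $\mathrm{TV}(\tilde y_T,y_T)\le\delta$, and that $\|\tilde y_T-x_T\|\le C_\delta\eta$ with probability at least $1-2\delta$. Since $\eta^2\le1/w$, Step 3 and smoothness give (3). ∎

**Proof of Theorem 10.** Take $x_0=0$. Write $Z_t=\langle X_t,e_1\rangle$, $W_t=\langle X_t,e_2\rangle$, $s_t=\sum_{k<t}\eta_k$ and $S=s_T$. For a large constant $K$, set
$$w=K\max\{1,\omega,\|\boldsymbol\eta\|_a^2\}.$$
In Steps 1–3, the constants $c,C$ do not depend on $K$.

*Step 1: a slow descent.* Let $p_k=\eta_k/S$ for the first claim, and $p_k=\eta_k^q/\|\boldsymbol\eta\|_q^q$ for the second. Let $\pi$ be the probability measure that puts mass $1/3$ at $0$, mass $1/3$ at $S$, and an additional mass $p_k/3$ at each $s_k$. Define
$$V(s)^2=\frac1{2w}\int e^{-2|s-r|/w}\,\pi(dr),\qquad U(s)=\int_0^sV.$$
Then $\ln V$ is $1/w$-Lipschitz, $V\le w^{-1/2}$ and $\int V^2=1/2$. Put $v=V\circ U^{-1}$ on the bounded range of $U$, and $v=0$ elsewhere. The function $v$ is $1/w$-Lipschitz and has integral $1/2$.

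We claim that
$$\Gamma:=\sum_{t<T}\Big(\frac{\eta_t}{wV(s_t)}\Big)^a\le CK^{-a/2}.\tag{10}$$
If $s_t\le w$, then $V(s_t)^2\ge c/w$. These indices contribute at most $C(\|\boldsymbol\eta\|_a^2/w)^{a/2}$.

If $s_t>w$, the indices $k<t$ with $s_k\ge s_t-w$ have total step size at least $w/2$. This gives $V(s_t)^2\ge c/S$ in the first case. In the second, monotonicity gives $V(s_t)^2\ge c\eta_t^{q-1}/\|\boldsymbol\eta\|_q^q$. Since $a(3-q)/2=q$, in both cases these indices contribute at most $C(\omega/w)^a$. This proves (10).

*Step 2: the descent keeps time.* Let $u_0=0$ and $u_{t+1}=u_t+\eta_t(v(u_t)-Z_t)$. We show that, with probability at least $1-CK^{-1/2}$, for all $t\le T$,
$$U(s_t-w)\le u_t\le U(s_t+w),\qquad\Big|\sum_{k<t}\eta_kZ_k\Big|\le\sqrt w.\tag{11}$$
For the second bound, truncate each $\eta_kZ_k$ at $\sqrt w$. Symmetry and Kolmogorov's inequality give failure probability at most $C(\|\boldsymbol\eta\|_a^2/w)^{a/2}$.

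For the first, put $\zeta_t=\eta_tZ_t/(wV(s_t))$, so that $\sum_t\mathbb E\min(\zeta_t^2,1)\le C\Gamma$. Replace $Z_t$ by zero whenever $|\zeta_t|>1/20$. This changes the run with probability at most $C\Gamma$ and preserves symmetry.

Let $\phi_t=U^{-1}(u_t)$. As long as $|\phi_t-s_t|\le w$, we have $V(s_t)/V(\phi_t)\le e$ and
$$u_{t+1}-u_t=V(\phi_t)h_t,\qquad h_t=\eta_t-w\zeta_t\frac{V(s_t)}{V(\phi_t)},\qquad|h_t|\le w/2.$$
Because $\ln V$ is $1/w$-Lipschitz, $\phi_{t+1}$ is well defined, and $|\phi_{t+1}-\phi_t|$ lies between $w\ln(1+|h_t|/w)$ and $-w\ln(1-|h_t|/w)$. Hence $|\phi_{t+1}-\phi_t-h_t|\le h_t^2/w$.

Up to its first exit from $[-w,w]$, the process $\phi_t-s_t$ is therefore a martingale of variance at most $Cw^2\Gamma$ plus a remainder. The expected supremum of the remainder's absolute value is at most $2\|\boldsymbol\eta\|_2^2/w+Cw\Gamma$. Since $\|\boldsymbol\eta\|_2^2\le w/K$, Kolmogorov's and Markov's inequalities prove (11).

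*Step 3: a timed slope.* For $g\in(0,1]$, set
$$u^-=U(S-2w),\qquad u^+=u^-+8\sqrt w+3wg.$$
Let $\psi$ equal $g$ on $[u^-+1,u^+]$, vanish outside $[u^-,u^++1]$, and be linear in between. Then $\psi$ is $g$-Lipschitz and
$$\int\psi\le9g\sqrt w+3wg^2.\tag{12}$$
For any sequence $\chi_t\in[0,1]$, consider
$$\tilde u_0=0,\qquad\tilde u_{t+1}=\tilde u_t+\eta_t\big(v(\tilde u_t)+\chi_t\psi(\tilde u_t)-Z_t\big).$$
We claim that (11) implies $\psi(\tilde u_T)=g$.

The map $u\mapsto u+\eta_tv(u)$ is non-decreasing, so $\tilde u_t\ge u_t$ for all $t$. The atom of $\pi$ at $S$ then gives, for large $K$,
$$\tilde u_T\ge U(S-w)\ge u^-+c\sqrt w\ge u^-+1.$$
In the other direction, the two sequences agree up to the first time $t_1$ at which $u_{t_1}>u^-$. By (11), $s_{t_1}\ge S-3w$ and $u_{t_1}\le U(S+w)\le u^-+3\sqrt w$. Hence
$$\tilde u_T\le u^-+3\sqrt w+3w(w^{-1/2}+g)+2\sqrt w=u^+.$$

*Step 4: small steps.* Write $u=\langle x,e_1\rangle$ and $z=\langle x,e_2\rangle$. If $\|\boldsymbol\eta\|_b\le1$, take $g=1/(40\sqrt w)$ and $f(x)=\int_u^\infty(v+\psi)$. By (12), $f$ is admissible. On the event (11), Step 3 gives $\|\nabla f(x_T)\|^2\ge1/(1600w)$. Since $\|\boldsymbol\eta\|_a\le\|\boldsymbol\eta\|_b\le1$, this proves (4) and Remark 11.

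*Step 5: large steps.* If $\|\boldsymbol\eta\|_b>1$, a jump along $e_2$ supplies the height for a steeper slope. Let $J=10^{1/b}\|\boldsymbol\eta\|_b$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ outside $(-1/2,1/2)$. Take $g=c_0\min(1,J/\sqrt w)$ and
$$f(x)=\int_u^\infty v+\chi(z/J)\int_u^\infty\psi.$$
Then $f\ge0$ and $f(0)\le1/2$. By (12), $\int\psi\le12c_0J^2$, so almost everywhere
$$|f_{uu}|\le1/w+c_0,\qquad|f_{uz}|\le Cc_0,\qquad|f_{zz}|\le Cc_0.$$
Thus $f$ is admissible for small $c_0$. These estimates hold for every $J\ge1$, so we now multiply $J$ by $\max(1,\sigma)$. This ensures that $\sigma^b\sum_t(\eta_t/J)^b\le1/10$ and $\sum_t(\eta_t/J)^b\ge c$.

Let $\tau$ be the first time at which $\eta_t|W_t|\ge J$. By Assumption 9,
$$\mathbb P(\tau<T)\ge1-\exp\Big(-\kappa\sum_t(\eta_t/J)^b\Big)\ge c.$$
Given $\tau$ and the past, the sign of $W_\tau$ is uniform. Hence $|z_{\tau+1}|\ge J$ with conditional probability at least $1/2$.

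Next, truncate the later terms $\eta_tW_t$ at $J$. By Assumption 5 and Kolmogorov's inequality, their partial sums stay within $J/2$ with conditional probability at least $1-\frac1{10}-\frac4{10}$. There is no drift in $z$ where $|z|\ge J/2$. It follows that $\chi(z_T/J)=1$ with probability at least some $c_2>0$ independent of $K$.

Choose $K$ so that (11) fails with probability at most $c_2/2$. With probability at least $c_2/2$, Step 3 then gives $\|\nabla f(x_T)\|^2\ge g^2$. Since $\|\boldsymbol\eta\|_a\le\|\boldsymbol\eta\|_b$, this is (4). ∎

**Proofs of Theorems 13–16.** For the lower bounds, use $1+y^2\ge y^{3/2}$ in (4), together with
$$\|\boldsymbol\eta\|_1\le T^{1-1/b}\|\boldsymbol\eta\|_b,\qquad\|\boldsymbol\eta\|_q\le T^{(1/q-1/b)_+}\|\boldsymbol\eta\|_b.$$
When $a=b$, the first inequality gives $cT^{-(b-1)/(2b)}$ for every schedule. Since $3/(2q)=1/2+1/a$, the second gives $cT^{-(1/2+1/a-3/(2b))_+}$ for every non-increasing schedule.

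For the upper bounds, take $\eta=T^{-1/b}$. When the stated exponent is zero, Lemma 18(ii) suffices. Otherwise, Theorems 13 and 14 follow from (2).

In Theorem 15, the matrices $\mathbb E[XX^\top\mathbf 1_{\|X\|\le R}]$ increase with $R$, and their kernels have trivial intersection. They are thus positive definite for large $R$, and (3) applies with $a=2$.

In Theorem 16, these matrices are diagonal by symmetry. Each diagonal entry is at least $cR^{2-b}$ for large $R$, as one sees by restricting that coordinate to $[R/4,R/2]$ and the others to $[-1,1]$. Hence (3) applies with $a=b$ and gives the exponent $1-2/b+1/b^2$. ∎
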